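# On Lloyd's algorithm under center separability: a short proof that one update suffices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tang and Monteleoni (2016) proved that Lloyd's algorithm, seeded with an approximate $k$-means solution, recovers most of any clustering whose means are far apart relative to its cost. Their proof uses a lemma on how a mean moves when points are exchanged, followed by a contraction argument over the iterations. We give a proof that needs neither. Each misplaced point satisfies two inequalities: squaring one bounds the number of errors, and multiplying the two bounds the error of the new mean. The original guarantees follow after a single update, with better constants.

## 1 Introduction

Lloyd's algorithm [6] is a standard tool for clustering, although it can perform arbitrarily badly on worst-case inputs. One way to account for its success in practice is to assume that the data has a well-separated clustering and to prove that the algorithm finds it. Tang and Monteleoni [9] did so under a deterministic assumption, with no spectral preprocessing. How much analysis does their conclusion require? We show that the triangle inequality and two sums are enough to control the update.

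> **Algorithm 1: Lloyd's algorithm**
>
> *Seeding.* Choose centroids $\nu_1,\dots,\nu_k$.
>
> *Update (repeated).* Assign each point to a nearest centroid, breaking ties arbitrarily, and let $S_r$ be the set assigned to $\nu_r$. Replace each $\nu_r$ by the mean $m(S_r)$.

### 1.1 Preliminaries

Let $X$ consist of $n$ points in $\mathbb R^d$. Let $T_*=\{T_1,\dots,T_k\}$ be a partition of $X$, not necessarily optimal, with sizes $n_r\ge1$ and means $\mu_r$. For $x\in T_r$, write $e(x):=\|x-\mu_r\|$. Define the cost $\phi_*$ and the scales $\sigma_r$ by

$$\phi_*:=\sum_{x\in X}e(x)^2=n_r\sigma_r^2\qquad\text{for every }r\in[k].\tag{1}$$

The *cost* of a set of centroids is $\sum_{x\in X}\min_r\|x-\nu_r\|^2$.

**Definition 1** (Center separability [9]). *The pair $(X,T_*)$ is $f$-separable if $\|\mu_r-\mu_s\|\ge f(\sigma_r+\sigma_s)$ for all $r\ne s$.*

This is the $d^*_{rs}(f)$-center separability of [9]. We call centroids $\nu_1,\dots,\nu_k$ *close* if

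$$\|\nu_r-\mu_r\|\le f\sigma_r/3\qquad\text{for every }r\in[k].$$

We assume $\phi_*>0$. When $\phi_*=0$ and the means are distinct, close centroids and zero-cost seeds are the means themselves, and there is nothing to prove.

### 1.2 Related work

The main result of [9] consists of a bound on the centroids and a classification guarantee deduced from it.

**Theorem A** ([9, Theorems 1 and 2]). *Let $(X,T_*)$ be $f$-separable with $f>32$.*

*(i) Let $\gamma<1$. If $\max_r\|\nu_r-\mu_r\|/\sigma_r$ is below $\max\{\frac{\gamma f}{8},\frac{128}{9f}\}$, then after one update it is below $\max\{\frac{\gamma f}{16},\frac{128}{9f}\}$.*

*(ii) If the seeds are a $g$-approximate $k$-means solution with $g<\frac{f^2}{128}-1$, then at convergence, up to relabeling, $\sum_r|S_r\triangle T_r|\le\frac{81}{8f^2}n$.*

Our formulation follows the proofs in the supplement of [9]. Levrard [5, Theorem 2] restates the classification guarantee and applies it to quantization.

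The method behind Theorem A is due to Kumar and Kannan [4]. It alternates between bounding the misplaced points by the centroid error and bounding the centroid error by the number of misplaced points. Awasthi and Sheffet [1] sharpened and simplified this method, and theirs is the argument nearest to ours. Lu and Zhou [7] use a similar recursion for sub-Gaussian mixtures. Guarantees after a single step appear in Ostrovsky et al. [8] and in [1], for modified updates that average only the core of each cluster. Appendix A specifies what we borrow and what we remove.

## 2 Main results

Our first result describes one update.

**Theorem 1.** *Let $(X,T_*)$ be $f$-separable with $f\ge6$. An update from close centroids gives, for every $r\in[k]$,*

$$|S_r\triangle T_r|\le\frac{9}{f^2}\,n_r\qquad\text{and}\qquad\|m(S_r)-\mu_r\|\le\frac8f\,\sigma_r.\tag{2}$$

*In particular, no cluster is empty and the new centroids are close.*

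The second describes the whole algorithm.

**Theorem 2.** *Let $(X,T_*)$ be $f$-separable with $f\ge6$, and let the seeds have cost at most $g\phi_*$, where $1+\sqrt g\le f/3$. After a relabeling of the seeds, every update of Algorithm 1 satisfies (2), and hence $\sum_r|S_r\triangle T_r|\le 9n/f^2$.*

**These results contain Theorem A.** In (i), the hypothesis gives $\|\nu_r-\mu_r\|<f\sigma_r/8$, so the centroids are close. Theorem 1 then gives the conclusion because $8<128/9$.

In (ii), the optimal cost is at most $\phi_*$, so the seeds cost at most $g\phi_*$. Moreover $1+\sqrt g\le\sqrt{2g+2}<f/8$. Theorem 2 then gives the conclusion because $9<81/8$.

## 3 Analysis of Lloyd's algorithm

We use two observations about an $f$-separable pair. Complete proofs of both, and of the theorems, are in Appendix B. The first observation handles the seeding.

**Lemma 1.** *If $k$ centroids have cost at most $g\phi_*$, where $1+\sqrt g\le f/3$, then they are close after relabeling.*

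The second applies equally to the points a cluster gains and to those it loses.

**Lemma 2.** *If the centroids are close, then every $x\in S_r\triangle T_r$ satisfies*

$$\|x-\mu_r\|\le2e(x)\qquad\text{and}\qquad f\sigma_r\le3e(x).\tag{3}$$

The square of the second inequality has a multiple of $e(x)^2$ on its right side, and so does the product of the two. Both can therefore be summed using (1). The square counts the misplaced points. The product bounds their total distance from $\mu_r$, and only these points can move the mean.

## 4 An application to seeding by Single-Linkage

Tang and Monteleoni also study a seeding that draws $N$ independent uniform points of $X$, runs Single-Linkage until $k$ components remain, and returns the component means. Its guarantees [9, Theorems 4 and 5] fit the same analysis. This section is not needed for Theorem A, and the sampling argument is theirs.

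Put $v_r:=\frac1{n_r}\sum_{x\in T_r}e(x)^2$, $\;p_{\min}:=\min_r n_r/n$, and $\alpha:=\min_{r,s}n_r/n_s$. Let $w_{\min}$ be the least value of $v_r/\max_{x\in T_r}e(x)^2$ over the clusters with $v_r>0$.

**Corollary 1.** *Let $(X,T_*)$ be $f$-separable with $f\ge6$ and $f>1/\alpha$. With probability at least*

$$1-N\exp\!\big(-2(f/4-1)^2w_{\min}^2\big)-k\exp(-Np_{\min}),$$

*these seeds satisfy $\|\nu_r-\mu_r\|\le\frac12\sqrt{fv_r}$ for all $r$, after relabeling. In that event, every update satisfies (2) and returns a clustering of cost at most $4\phi_*$.*

## 5 Appendix A: a comparison to previous proofs

**What we borrow.** Lemma 1 is a standard fact, found in [3], [4, Lemma 5.1] and [9, Lemma 1]. Estimates like (3), and the count of misplaced points by Markov's inequality, appear in the proofs of [1, Theorems 3.1 and 3.2] and [9, Lemmas 2 and 3]. Cancellation of deviations about a mean is used for the lost points in [4, Corollary 5.3]. Our contribution is to obtain the centroid bound directly from the product of the inequalities in (3), and to close the argument after one update.

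**The mean-displacement lemma is removed.** Earlier proofs convert a count of misplaced points into a centroid error through a separate result: see [4, Theorem 5.5], [1, Fact 1.3] and [9, Lemma 5]. That route has five steps:

1. Split $S_r$ into the $k$ pieces $S_r\cap T_s$.
2. Use convexity of the Voronoi cell to extend the geometric estimate from points to the means of the pieces.
3. Bound the displacement of each foreign piece's mean in terms of its size.
4. Treat $S_r\cap T_r$ separately, through its complement in $T_r$.
5. Recombine the resulting square roots by Cauchy–Schwarz.

Here the single display (6) replaces all five. Means of pieces are natural in [1, 4], where a spectral norm controls averages over subsets, and we do not recover those spectral results. Under Definition 1, however, the cost is a sum over individual points, so each point can be charged directly.

**The contraction argument is removed.** The proof in [9] bounds the normalized centroid error by the recurrence $\beta\mapsto8f/(f-4\beta)^2$. This is already $O(1/f)$ after one step. To reach the stated constants, that proof analyzes the recurrence in three cases, iterates it, and counts the errors again at convergence. Our proof has no parameter that changes between iterations.

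**Euclidean geometry is not used.** The proofs of Theorems 1 and 2 hold verbatim in any real normed space. This includes spaces where Voronoi cells are not convex and an update can increase the cost.

## 6 Appendix B: proofs

*Proof of Lemma 1.* Let $h(y)$ be the distance from $y$ to the nearest centroid. For $x\in T_r$ we have $h(\mu_r)\le e(x)+h(x)$. Average over $T_r$, and bound each average by the root mean square:

$$h(\mu_r)\le\sqrt{\phi_*/n_r}+\sqrt{g\phi_*/n_r}\le f\sigma_r/3.$$

So the closed ball of radius $f\sigma_r/3$ about $\mu_r$ contains a centroid. These $k$ balls are disjoint by separability, so each contains exactly one. □

*Proof of Lemma 2.* We have $x\in T_i\cap S_j$ for some $i\ne j$ with $r\in\{i,j\}$. Since $\|x-\nu_j\|\le\|x-\nu_i\|$ and the centroids are close,

$$\|x-\mu_j\|\le\|x-\nu_i\|+\tfrac13f\sigma_j\le e(x)+\tfrac13f(\sigma_i+\sigma_j).$$

By separability,

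$$f(\sigma_i+\sigma_j)\le\|\mu_i-\mu_j\|\le e(x)+\|x-\mu_j\|.\tag{4}$$

Substituting (4) into the preceding line gives $\|x-\mu_j\|\le2e(x)$, and then (4) gives $f(\sigma_i+\sigma_j)\le3e(x)$. As $\|x-\mu_i\|=e(x)$, this proves (3) for both $r=i$ and $r=j$. □

*Proof of Theorem 1.* Let $E:=S_r\triangle T_r$. By (3), each $x\in E$ satisfies $f^2\sigma_r^2\le9e(x)^2$ and $f\sigma_r\|x-\mu_r\|\le6e(x)^2$. Sum over $E$ and use (1):

$$|E|\le\frac{9n_r}{f^2},\qquad\sum_{x\in E}\|x-\mu_r\|\le\frac{6n_r\sigma_r}{f}.\tag{5}$$

Since $f\ge6$, we get $|S_r|\ge n_r-|E|\ge\frac34n_r$. Since $\sum_{x\in T_r}(x-\mu_r)=0$,

$$\|m(S_r)-\mu_r\|=\frac1{|S_r|}\Big\|\sum_{x\in S_r}(x-\mu_r)-\sum_{x\in T_r}(x-\mu_r)\Big\|\le\frac{4}{3n_r}\sum_{x\in E}\|x-\mu_r\|\le\frac{8\sigma_r}{f}.\tag{6}$$

Finally $8/f\le f/3$, so the new centroids are close. □

*Proof of Theorem 2.* The seeds are close by Lemma 1. By Theorem 1, each update satisfies (2) and keeps the centroids close. Sum the first bound in (2) over $r$. □

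**Remark.** Theorem A(ii) does not even need (6). A Euclidean update never increases the cost, so Lemma 1 applies to every iterate, and the count in (5) gives the result.

*Proof of Corollary 1.* Hoeffding's inequality [2] states that a random variable $Z\in[0,b]$ satisfies $\Pr(Z-\mathbb EZ\ge t)\le\exp(-2t^2/b^2)$ for $t>0$. Given that a draw $x$ falls in $T_r$, the variable $e(x)^2$ has mean $v_r$ and lies in $[0,v_r/w_{\min}]$. It therefore exceeds $fv_r/4$ with probability at most $\exp(-2(f/4-1)^2w_{\min}^2)$, and never does so if $v_r=0$. A given cluster is missed by all draws with probability at most $\exp(-Np_{\min})$. By a union bound, with the stated probability every cluster is sampled and every draw from $T_r$ lies within $\frac12\sqrt{fv_r}$ of $\mu_r$.

Put $\sigma:=\min_r\sigma_r$. Since $v_r\le\sigma_r^2\le\sigma^2/\alpha<f\sigma^2$, each of these radii is less than $f\sigma/2$. Distinct means are at least $2f\sigma$ apart. Hence draws from one cluster are less than $f\sigma$ apart, and draws from different clusters are more than $f\sigma$ apart. Single-Linkage therefore groups the draws by cluster.

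Balls are convex, so $\|\nu_r-\mu_r\|\le\frac12\sqrt{fv_r}\le f\sigma_r/3$, and Theorem 1 applies to every update. A mean minimizes the sum of squared Euclidean distances, so the cost after each update is at most $\sum_r\sum_{x\in S_r}\|x-\mu_r\|^2$. By (3), this is at most $4\phi_*$. □
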